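\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\km}{\hat{\mu}}
\DeclareMathOperator{\kde}{kde}
\DeclareMathOperator{\poly}{poly}

\title{Elementary Coresets for Kernel Density Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the coreset bounds of Phillips and Tai for kernel density estimates. They showed that in constant dimension $d$, every point set has a subset of size $O(\frac1\eps\log^{d-1/2}\frac1\eps)$ that preserves its Gaussian kernel density estimate within $L_\infty$ error $\eps$. Tai later removed the logarithms. Both proofs rest on Banaszczyk's vector balancing theory. We obtain the optimal size $O(1/\eps)$ in about a page, from the power series of the exponential and the linear-algebra rounding argument of Beck and Fiala, which we include. The construction is deterministic and takes polynomial time. After random sampling, it takes $O(n+\poly(1/\eps))$ time on $n$ points.

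A few more lines give the optimal size $O(1/\eps)$ for the Laplace kernel, which appears to be new. For unrestricted dimension, we also give short proofs of Phillips and Tai's upper bound $2/\eps^2$ and lower bound $\Omega(1/\eps^2)$.
\end{abstract}

\section{Introduction}

A kernel density estimate places a bump on each point of a data set $P\subset\R^d$ and averages the bumps. Storing or evaluating it directly has a cost proportional to $|P|$, so one would like a small subset of $P$ whose estimate is nearly the same everywhere.

Phillips and Tai~\cite{PT18} showed that for the Gaussian kernel in any constant dimension, the size of such a subset can be nearly linear in the inverse of the error. Their proof, like those of the later improvements, passes the problem to a deep theorem of discrepancy theory. In this paper we show that it is enough to know that a homogeneous linear system with more unknowns than equations has a nonzero solution.

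\paragraph{Formal definitions.}
Let $P\subset\R^d$ have $n$ points, and let $K:\R^d\times\R^d\to\R$ be a kernel with $K(x,x)=1$. The \emph{kernel density estimate} of $P$ is $\kde_P(x)=\frac1{|P|}\sum_{p\in P}K(x,p)$. A nonempty subset $Q\subseteq P$ is an \emph{$\eps$-kernel coreset} if
\[
\|\kde_P-\kde_Q\|_\infty=\sup_{x\in\R^d}|\kde_P(x)-\kde_Q(x)|\le\eps .
\]
Our main examples are the Gaussian kernel $G_\sigma(x,p)=\exp(-\|x-p\|^2/\sigma^2)$ and the Laplace kernel $\exp(-\|x-p\|/\sigma)$. By rescaling $P$ we may always take the bandwidth $\sigma$ to be $1$. The \emph{kernel discrepancy} of a coloring $\chi:P\to\{-1,+1\}$ is $\sup_x|\sum_{p\in P}\chi(p)K(x,p)|$. Running times count operations on real numbers, including the floor function.

\paragraph{Kernel means and $\eps$-kernel coresets.}
A positive definite kernel has the form $K(x,p)=\langle\phi(x),\phi(p)\rangle$ for unit vectors $\phi(x)$ in a Hilbert space~\cite{Aro50}. This covers all characteristic kernels, among them the Gaussian and Laplace kernels. The \emph{kernel mean} of $P$ is $\km_P=\frac1{|P|}\sum_{p\in P}\phi(p)$. Since $\kde_P(x)=\langle\phi(x),\km_P\rangle$, Cauchy--Schwarz gives
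\begin{equation}\label{eq:mean}
\|\kde_P-\kde_Q\|_\infty\le\|\km_P-\km_Q\| .
\end{equation}

\subsection{Known Results on KDE Coresets}

Table~\ref{tbl:compare} lists the near-linear bounds for constant $d$, together with the tools that their proofs need.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|r|c|l|l|}
\hline
Paper & Coreset Size & Kernel & Tools\\ \hline
Phillips and Tai~\cite{PT18} & $(1/\eps)\log^{d-1/2}(1/\eps)$ & Gaussian & rectangle discrepancy\\
Phillips and Tai~\cite{PT20} & $(1/\eps)\sqrt{\log(1/\eps)}$ & Gaussian, Laplace & Banaszczyk, a net\\
Tai~\cite{Tai22} & $1/\eps$ & Gaussian & Banaszczyk, $\log^*n$ grids\\
Bozzai and Rothvoss~\cite{BR23} & $(1/\eps)\sqrt{\log\log(1/\eps)}$ & Gaussian, Laplace & Banaszczyk, chaining\\ \hline
\textbf{This paper} & $1/\eps$ & Gaussian, Laplace & linear algebra\\ \hline
\end{tabular}
\caption{Asymptotic $\eps$-kernel coreset sizes for constant $d$ and arbitrary diameter. The results of \cite{PT20,BR23} cover other kernels as well.}
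\label{tbl:compare}
\end{table}

\paragraph{Halving approaches.}
The earlier bounds in the table all find a coloring of small kernel discrepancy, discard one color class, and repeat, as in Phillips~\cite{Phi13}. Phillips and Tai~\cite{PT18} write the Gaussian as an average of indicators of axis-aligned rectangles, which leaves the difficulty in Tusn\'ady's problem on rectangle discrepancy. Nikolov's bound~\cite{Nik17}, which relies on a theorem of Banaszczyk, then gives the size in the table. The algorithm of Bansal and Garg~\cite{BG17} gives size $O(\frac1\eps\log^d\frac1\eps)$ in $O(n+\poly(1/\eps))$ time with high probability.

The shortest earlier route to these bounds that we know is in a second paper of Phillips and Tai~\cite{PT20}. It discretizes the queries and applies Banaszczyk's theorem~\cite{Ban98} to the vectors $\phi(p)$, and its algorithm needs the Gram--Schmidt walk~\cite{BDGL18}. Tai~\cite{Tai22} reaches the optimal size by running that walk in each cell of a grid and improving the resulting estimate in $O(\log^*n)$ rounds. Bozzai and Rothvoss~\cite{BR23} combine the walk with Dudley's inequality. They ask whether their factor $\sqrt{\log\log(1/\eps)}$ can be removed for kernels other than the Gaussian. Cohen~\cite[Remark 5.6]{Coh26} records the Laplace case as open in September 2026.

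\paragraph{Expansion approaches.}
Expanding the Gaussian in a series within each grid cell goes back to the fast Gauss transform of Greengard and Strain~\cite{GS91}. Karnin and Liberty~\cite{KL19} balance all terms of a Taylor series at once, using decaying weights and Banaszczyk's theorem. They obtain size $O(\sqrt d/\eps)$ when the data and the queries lie in a ball of constant radius. Their paper and Tai's are the closest to ours: we use the Taylor terms of the former and the sum over cells of the latter. Linear-algebra rounding has been used for weighted coresets~\cite{TLR21} and for a single fixed query~\cite[Corollary 2.2]{Coh26}.

\paragraph{Sampling and iterative approaches.}
For positive definite kernels in any dimension, a random sample of size $O(\eps^{-2}\log(1/\delta))$ is a coreset with probability $1-\delta$~\cite{LMST15}. Kernel herding~\cite{CWS10}, a form of the Frank--Wolfe algorithm~\cite{BLO12}, reaches size $O(1/\eps^2)$ deterministically~\cite{LLB15,PT18}. So does a greedy choice of signs~\cite{KL19}.

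\paragraph{Lower bounds.}
Widely separated points force size $\Omega(1/\eps)$ in every dimension~\cite{Phi13}. The vertices of a simplex force $\Omega(1/\eps^2)$ in dimension $\Omega(1/\eps^2)$~\cite{PT18}, and the two examples combine to give $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$~\cite{PT20}.

\subsection{Our Results}

We reprove all three coreset bounds of~\cite{PT18}, in their original order. The main one, and our main simplification, is the second.

First, Section~\ref{sec:FW} derives the bound $2/\eps^2$ for kernel herding from one chain of inequalities. The known argument is already short, and we change only its last step.

Second, Section~\ref{sec:Gauss} shows that for the Gaussian kernel and every $m\le n$, some subset of exactly $m$ points has error at most $2^{O(d)}/m$. The key observation is that $G_1(x,p)$ is the inner product of a sequence depending on $x$ and a sequence depending on $p$, \emph{both bounded in $\ell_1$}. The usual factorization through $\phi$ is bounded in $\ell_2$, and leads to Gaussian measure and a union bound or chaining over the queries. With $\ell_1$ bounds, Beck--Fiala rounding~\cite{BF81} controls every coordinate, and the triangle inequality then controls every query. No net or halving is needed. The result implies the Gaussian coreset size, discrepancy and running time bounds of~\cite{PT18}, with the logarithms removed, and bypasses their comparison with rectangles. The Gaussian size $O(1/\eps)$ is Tai's theorem; our contributions are the proof, the deterministic construction and the Laplace case. As in~\cite{Tai22}, the constant is exponential in $d$, so we do not recover the factor $\sqrt d$ of~\cite{PT20}.

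Third, Section~\ref{sec:LB} proves the lower bound $\Omega(1/\eps^2)$. We keep the simplex of~\cite{PT18} but query a vertex of a cube, which reduces the distance computation to one line.

\section{Analysis of Kernel Herding}
\label{sec:FW}

Let $K$ be positive definite and write $\mu=\km_P$. Kernel herding starts from any $q_1\in P$. Given $q_1,\dots,q_t$, it sets $S_t=\sum_{i\le t}(\phi(q_i)-\mu)$ and chooses $q_{t+1}\in P$ to minimize $\langle S_t,\phi(q_{t+1})-\mu\rangle$. Its output is $Q=\{q_1,\dots,q_T\}$. A point may be chosen more than once, and in this section it counts with multiplicity.

\begin{theorem}
For $T\ge2$, kernel herding gives $\|\km_Q-\km_P\|^2\le1/(T-1)\le 2/T$. In particular, if $0<\eps<\sqrt2$ and $T\ge2/\eps^2$, then $\|\kde_P-\kde_Q\|_\infty\le\|\km_P-\km_Q\|\le\eps$.
\end{theorem}

\begin{proof}
The numbers $\langle S_t,\phi(p)-\mu\rangle$ sum to zero over $p\in P$, so the least is at most $0$. Hence $\|S_{t+1}\|^2\le\|S_t\|^2+\|\phi(q_{t+1})-\mu\|^2$. With $D=\|\km_Q-\mu\|$ we get
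\[
T^2D^2=\|S_T\|^2\le\sum_{t=1}^T\|\phi(q_t)-\mu\|^2=T\bigl(1-\|\km_Q\|^2+D^2\bigr)\le T(1+D^2).
\]
Thus $D^2\le1/(T-1)$, and the last claim follows from \eqref{eq:mean}.
\end{proof}

\section{Gaussian Kernel Coresets Bounded using Local Moments}
\label{sec:Gauss}

We cut $\R^d$ into unit cubes and look for a subset that has nearly the same moments as $P$ in every cube. For $z\in\Z^d$ and $\alpha\in\Z_{\ge0}^d$, define the \emph{local monomial}
\[
v_{z,\alpha}(p)=
\begin{cases}
\prod_{i=1}^d(p_i-z_i)^{\alpha_i}&\text{if }p\in z+[-\frac12,\frac12)^d,\\
0&\text{otherwise,}
\end{cases}
\]
where $0^0=1$. Each point lies in one cube, and $|v_{z,\alpha}|\le2^{-|\alpha|}$ with $|\alpha|=\sum_i\alpha_i$. Therefore
\begin{equation}\label{eq:column}
\sum_{z,\alpha}|v_{z,\alpha}(p)|\le2^d\qquad\text{for every }p\in\R^d .
\end{equation}

The proof has two steps. The first writes every Gaussian as a combination of local monomials with bounded total weight. Only $\sigma=1$ is needed for the main theorem; the other bandwidths are for the Laplace kernel.

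\begin{lemma}\label{lem:taylor}
For every $x\in\R^d$ and $\sigma\in[1,2]$ there are real numbers $c_{z,\alpha}$ such that
\[
G_\sigma(x,p)=\sum_{z,\alpha}c_{z,\alpha}\,v_{z,\alpha}(p)\quad\text{for all }p\in\R^d,
\qquad\text{and}\qquad
\sum_{z,\alpha}|c_{z,\alpha}|\le121^d .
\]
\end{lemma}

\begin{proof}
Both $G_\sigma$ and $v_{z,\alpha}$ are products over the coordinates, so it suffices to treat $d=1$ and multiply the expansions. Let $\lambda=\sigma^{-2}\in[\frac14,1]$. For $z\in\Z$ put $a=x-z$, and define $c_{z,\alpha}$ by the power series in $b$
\[
e^{-\lambda(a-b)^2}=e^{-\lambda a^2}\,e^{2\lambda ab}\,e^{-\lambda b^2}=\sum_{\alpha\ge0}c_{z,\alpha}b^\alpha .
\]
Taking $b=p-z$, where $z$ is the center of the cube containing $p$, gives the expansion. The absolute values of the coefficients of $e^{2\lambda ab}$ and of $e^{-\lambda b^2}$ sum to $e^{2\lambda|a|}$ and to $e^{\lambda}$. Since $2|a|\le a^2/2+2$,
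\[
\sum_\alpha|c_{z,\alpha}|\le e^{\lambda(-a^2+2|a|+1)}\le e^{\lambda(3-a^2/2)}\le e^3e^{-(x-z)^2/8}.
\]
The sum over $\Z$ of a nonnegative unimodal function is at most its maximum plus its integral. So summing over $z$ gives at most $e^3(1+\sqrt{8\pi})<121$.
\end{proof}

The second step preserves the averages of all local monomials at once. It is the argument of Beck and Fiala~\cite{BF81}, with one more equation to fix the size of the subset.

\begin{lemma}\label{lem:round}
Let $t>0$, and let $(v_i)$ be a countable family of real functions on $P$ with $\sum_i|v_i(p)|\le t$ for every $p\in P$. For each $m\in\{1,\dots,n\}$ there is a subset $Q\subseteq P$ of size $m$ such that
\[
\Bigl|\frac1m\sum_{p\in Q}v_i(p)-\frac1n\sum_{p\in P}v_i(p)\Bigr|\le\frac{2t}{m}\qquad\text{for every }i .
\]
\end{lemma}

\begin{proof}
We maintain weights $y\in[0,1]^P$ with sum $m$, starting from $y_p=m/n$. Let $F=\{p: 0<y_p<1\}$, and call an index $i$ \emph{heavy} if $\sum_{p\in F}|v_i(p)|>2t$.

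Suppose $k=|F|>0$. Then $k\ge2$, because $m$ is an integer. Since $\sum_i\sum_{p\in F}|v_i(p)|\le kt$, fewer than $k/2$ indices are heavy. So the system
\[
\sum_{p\in F}u_p=0,\qquad\sum_{p\in F}u_pv_i(p)=0\quad\text{for all heavy }i
\]
has fewer than $k/2+1\le k$ equations, and has a nonzero solution $u\in\R^F$. Move the weights in $F$ in direction $u$ until one of them reaches $0$ or $1$. This shrinks $F$. After at most $n$ such steps, $y$ is the indicator of a set $Q$ of size $m$, and no index is heavy.

Fix $i$ and consider the first moment at which it is not heavy. At that moment $\sum_py_pv_i(p)$ still has its initial value $\frac mn\sum_pv_i(p)$. Afterwards only the weights in the current set $F$ move, each by a net amount of at most $1$, so the sum changes by at most $2t$. Now divide by $m$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ be a Gaussian kernel, let $P\subset\R^d$ have $n$ points, and let $m\in\{1,\dots,n\}$. There is a subset $Q\subseteq P$ of size $m$ with
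\[
\|\kde_P-\kde_Q\|_\infty\le C_d/m,\qquad\text{where } C_d=2\cdot242^d .
\]
For constant $d$, it can be found deterministically in $O(n^4)$ time.
\end{theorem}

\begin{proof}
Take $\sigma=1$, and apply Lemma~\ref{lem:round} to the local monomials, with $t=2^d$ by \eqref{eq:column}. For every $x$, Lemma~\ref{lem:taylor} gives
\[
|\kde_Q(x)-\kde_P(x)|\le\sum_{z,\alpha}|c_{z,\alpha}|\,\Bigl|\frac1m\sum_{p\in Q}v_{z,\alpha}(p)-\frac1n\sum_{p\in P}v_{z,\alpha}(p)\Bigr|\le121^d\cdot\frac{2\cdot2^d}{m}.
\]
An index $(z,\alpha)$ can be heavy only if its cube meets $P$ and $n2^{-|\alpha|}>1$. So the rounding needs only $O(\log^dn)$ monomials for each point, and each of its at most $n$ steps is a Gaussian elimination taking $O(n^3)$ time.
\end{proof}

This completes the proof that coresets of size $O(1/\eps)$ exist. The discrepancy bound is a special case, and the faster running time comes from the usual preliminary sample~\cite{LMST15,PT18}.

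\begin{corollary}
For the Gaussian kernel and constant $d$, every finite $P\subset\R^d$ has a coloring of kernel discrepancy at most $2C_d+1=O(1)$, computable deterministically in polynomial time.
\end{corollary}

\begin{proof}
Take $m=\lceil n/2\rceil$, and color $Q$ with $+1$ and the rest with $-1$. Then $\sum_p\chi(p)K(x,p)=2m(\kde_Q(x)-\kde_P(x))+(2m-n)\kde_P(x)$, and the last term lies in $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:fast}
For the Gaussian kernel, constant $d$ and $0<\eps<1$, every set $P\subset\R^d$ of $n$ points has an $\eps$-kernel coreset of size $O(1/\eps)$. For any constant $c>0$, one can be constructed in $O(n+\poly(1/\eps))$ time with probability at least $1-n^{-c}$.
\end{corollary}

\begin{proof}
For existence, take $m=\min\{n,\lceil C_d/\eps\rceil\}$; the error is zero if $m=n$. For the running time, let $s=\lceil64(1+c\ln n)/\eps^2\rceil$. If $n<s^2$, use Theorem~\ref{thm:main} directly. Otherwise delete fewer than $s$ points so that the remaining set $P'$ splits into $s$ blocks of equal size. As $0\le K\le 1$, this changes the estimate by at most $s/n\le1/s$. Form $S$ by choosing one uniform point from each block, independently, and let $Z=\|\km_S-\km_{P'}\|$.

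The vector $\km_S$ is an average of $s$ independent unit vectors and has mean $\km_{P'}$, so $\mathbb{E}Z^2\le1/s$. McDiarmid's inequality~\cite{McD89} says that if changing one of $s$ independent variables changes a function by at most $\gamma$, then the function exceeds its mean by $u$ with probability at most $\exp(-2u^2/(s\gamma^2))$. Apply it to $Z$ with $\gamma=2/s$ and $u=\eps/4$. By \eqref{eq:mean}, except with probability $e^{-s\eps^2/32}\le n^{-c}$,
\[
\|\kde_P-\kde_S\|_\infty\le1/s+1/\sqrt s+\eps/4\le\eps/2 .
\]
Return an $(\eps/2)$-kernel coreset of $S$ from Theorem~\ref{thm:main}. In both cases the time is $O(n+s^8)$, and $s^8=O(\eps^{-32}+\log^{16}n)=O(\eps^{-32}+n)$.
\end{proof}

\paragraph{The Laplace kernel.}
Nothing above depends on this extension. The Laplace kernel is an average of Gaussians of all bandwidths, so we round the local monomials of all dyadic grids together.

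\begin{theorem}
Theorem~\ref{thm:main} and its two corollaries also hold for the Laplace kernel, with $C_d$ multiplied by an absolute constant.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} to the functions $p\mapsto2^{-|j|/2}v_{z,\alpha}(2^{-j}p)$, for all $j\in\Z$ and all $z,\alpha$. Since $\sum_j2^{-|j|/2}<6$, we may take $t=6\cdot2^d$. Given $\sigma>0$, choose $j$ with $2^j\le\sigma<2^{j+1}$, and expand $G_\sigma(x,p)=G_{\sigma/2^j}(2^{-j}x,2^{-j}p)$ by Lemma~\ref{lem:taylor}. As in Theorem~\ref{thm:main}, the error of $Q$ for the kernel $G_\sigma$ is at most
\[
2^{|j|/2}\cdot121^d\cdot\frac{2t}m\le\frac{6C_d}{m}\bigl(\sqrt\sigma+\sqrt{2/\sigma}\bigr).
\]
The classical integral $\int_0^\infty e^{-a\sigma^2-b/\sigma^2}\,d\sigma=\frac12\sqrt{\pi/a}\,e^{-2\sqrt{ab}}$, valid for $a>0$ and $b\ge0$, gives
\[
e^{-\|x-p\|}=\frac1{\sqrt\pi}\int_0^\infty e^{-\sigma^2/4}\,G_\sigma(x,p)\,d\sigma .
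\]
Since $\int_0^\infty e^{-\sigma^2/4}(\sqrt\sigma+\sqrt{2/\sigma})\,d\sigma$ is finite, the error of $Q$ for the Laplace kernel is $O(C_d/m)$.

A heavy index has $|j|/2+|\alpha|<\log_2n$, so the rounding needs $O(\log^{d+1}n)$ values for each point and again takes $O(n^4)$ time. The corollaries used only the theorem, positive definiteness and $0\le K\le1$.
\end{proof}

\section{Lower Bound for Kernel Coresets}
\label{sec:LB}

We now let the dimension grow. Let $K(x,p)=f(\|x-p\|)$. We use two classes of kernels from~\cite{PT18}. Each asks for constants $C>0$ and $\rho>r>0$ such that an inequality holds whenever $\rho-r<\ell_1<\rho<\ell_2<\rho+r$:
\begin{itemize}
\item $K$ is \emph{somewhere-steep} if $f(\ell_1)-f(\ell_2)>C(\ell_2-\ell_1)$;
\item $K$ is a \emph{drop kernel} if $f(\ell_1)-f(\ell_2)>C$.
\end{itemize}
The Gaussian and Laplace kernels are somewhere-steep, since both have $-f'>1/5$ on $[\frac12,\frac32]$. The indicator of a ball is a drop kernel.

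\paragraph{Construction.}
Let $n>(\rho/r)^2$. As in~\cite{PT18}, let $P$ consist of the points $p_i=\rho e_i/\sqrt2$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Given $Q\subseteq P$ of size $k\ge1$, set $\xi_i=1$ if $p_i\in Q$ and $\xi_i=-1$ otherwise, and query $x=\rho\,\xi/\sqrt{2n}$. Testing basis vectors against their own sign vector is a standard device; see, for example, \cite[Proposition 1.5]{Coh26}.

\paragraph{Analysis.}
We have $\|x-p_i\|^2=\rho^2(1-\xi_i/\sqrt n)$. So $x$ is at distance $\ell_1=\rho(1-1/\sqrt n)^{1/2}$ from the points of $Q$, and at distance $\ell_2=\rho(1+1/\sqrt n)^{1/2}$ from the others. Hence
\begin{equation}\label{eq:gap}
\kde_Q(x)-\kde_P(x)=(1-k/n)\bigl(f(\ell_1)-f(\ell_2)\bigr),
\end{equation}
and this remains true if $Q$ carries any weights with sum $1$. The distances $\ell_1<\rho<\ell_2$ are both within $\rho/\sqrt n<r$ of $\rho$. Moreover $\ell_2^2-\ell_1^2=2\rho^2/\sqrt n$, and $\ell_1+\ell_2\le2\rho$ by concavity, so $\ell_2-\ell_1\ge\rho/\sqrt n$.

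\begin{theorem}
For a somewhere-steep kernel, and so for the Gaussian and Laplace kernels, there is a point set in dimension $O(1/\eps^2)$ all of whose $\eps$-kernel coresets have size $\Omega(1/\eps^2)$. For a drop kernel and any $n>(\rho/r)^2$, there is a set of $n$ points all of whose $\eps$-kernel coresets have size at least $n-\eps n/C$.
\end{theorem}

\begin{proof}
For a somewhere-steep kernel take $n=\lfloor(C\rho/(2\eps))^2\rfloor$. We may assume $n>(\rho/r)^2$, since otherwise $\eps$ is bounded below and $|Q|\ge1$ suffices. Then \eqref{eq:gap} is at least $(1-k/n)C\rho/\sqrt n\ge2\eps(1-k/n)$, so error at most $\eps$ forces $k\ge n/2$. For a drop kernel, \eqref{eq:gap} is at least $(1-k/n)C$, which forces $k\ge n-\eps n/C$.
\end{proof}

\end{document}
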